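# Dantzig's Bracketing Theorem by a Sign Argument

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P_1,\dots,P_n$ be unit vectors in $R^m$ whose convex hull contains every point of norm less than a given $r>0$. Dantzig showed that the problem

$$\text{Find } x_j\ge 0,\qquad \sum_1^n P_jx_j=0,\qquad \sum_1^n x_j=1$$

can be solved exactly, in real arithmetic, by $m+1$ runs of von Neumann's algorithm followed by the solution of one linear system. The runs take fewer than $4(m+1)^3/r^2$ iterations in all. We give a short, self-contained proof for the same procedure, with the same hypothesis and the same constant. The iteration count follows from a one-line induction. The linear system is shown to have a unique, positive solution by inspecting the sign of one inner product.

Von Neumann's algorithm of 1948 in general reaches a solution of this problem only in the limit. In 1991 Dantzig [1] made it finite by aiming it at $m+1$ points around the origin and combining the approximate answers (see also [2]). The main burden of his proof is to show that the combining weights exist and are positive. He constructs separating hyperplanes in coordinates, proves two nondegeneracy facts, and then exchanges the targets for their approximations by $m+1$ simplex pivots. We replace that development by Fact 2 below.

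Later work includes the linear convergence rate of Epelman and Freund [3] and the variants studied in [6] and [8]. I have not found a published proof of the bracketing theorem simpler than Dantzig's. The two devices used here are classical, and each is credited where it appears. The contribution of this note is their use to shorten the proof.

Let $K$ be the convex hull of the $P_j$. It lies in the unit ball, so $r\le 1$. Put $\rho=r/(m+1)$. As in [1], the *targets* $\hat b^1,\dots,\hat b^{m+1}$ are the vertices of a regular simplex centered at the origin, at distance $m\rho$ from it. They lie in $K$ because $m\rho<r$. All that we need to know about them is

$$\sum_i\hat b^i=0,\qquad \|\hat b^i\|=m\rho,\qquad (\hat b^i)^T\hat b^k=-m\rho^2\quad(i\ne k).\tag{1}$$

To get the third equation, multiply the first by $\hat b^k$ and note that the $m$ cross terms are equal by regularity.

**Bracketing Theorem (Dantzig):** *Assume that $\|P_j\|=1$ for all $j$, and that $K$ contains every $b$ with $\|b\|<r$, where $r>0$ is given. For each $i$, run von Neumann's algorithm toward $\hat b^i$, and stop at the first iterate $\bar x^i$ whose point $\bar b^i=\sum_jP_j\bar x^i_j$ satisfies $\|\bar b^i-\hat b^i\|<\rho$. Then the total number of iterations is*

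$$T<4(m+1)^3/r^2.\tag{2}$$

*Moreover, the $(m+1)\times(m+1)$ system*

$$\sum_i\lambda_i\bar b^i=0,\qquad \sum_i\lambda_i=1\tag{3}$$

*has a unique solution, all its components $\lambda_i$ are positive, and $\bar x=\sum_i\lambda_i\bar x^i$ solves the original problem exactly.*

We first describe the algorithm and bound its error. We then turn to the weights.

**The Iterative Step:** Fix a target $\hat b$. Since $\|\hat b\|<1$, we have $0<\|P_j-\hat b\|<2$ for all $j$. Let $U_j$ be the $j$-th coordinate vector of $R^n$, and start from $x^1=U_1$, $b^1=P_1$. Write $e^t=b^t-\hat b$ for the error. Iteration $t$ chooses an index $s$ minimizing

$$(e^t)^T(P_j-\hat b)\,/\,\|P_j-\hat b\|\tag{4}$$

over $j$. It then moves to the point nearest $\hat b$ on the segment from $b^t$ to $P_s$:

$$b^{t+1}=(1-\gamma)b^t+\gamma P_s,\qquad x^{t+1}=(1-\gamma)x^t+\gamma U_s,\qquad 0\le\gamma\le1 .$$

Every iterate therefore satisfies $x^t\ge0$, $\sum_jx^t_j=1$ and $\sum_jP_jx^t_j=b^t$.

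**Fact 1.** *Every iterate satisfies $\|e^t\|^2<4/t$.*

**Proof:** This holds for $t=1$. Assume it for $t$, and put $p=P_s-\hat b$. Since $\hat b\in K$, some convex combination of the vectors $P_j-\hat b$ is zero. The numbers (4) are therefore not all positive, and so $(e^t)^Tp\le0$. The point $(tb^t+P_s)/(t+1)$ lies on the segment, so it is no nearer to $\hat b$ than $b^{t+1}$ is. Hence

$$(t+1)^2\|e^{t+1}\|^2\le\|te^t+p\|^2\le t^2\|e^t\|^2+\|p\|^2<4(t+1).\qquad∎$$

The bound is that of von Neumann and Dantzig [1]. The induction is Novikoff's estimate for the perceptron [7], whose kinship with von Neumann's algorithm is well known [8].

**Existence of Positive Weights:** The next fact needs only a pattern of signs.

**Fact 2.** *Let $v^1,\dots,v^{m+1}$ and $y^1,\dots,y^{m+1}$ be vectors in $R^m$ with $\sum_iv^i=0$ and $(v^i)^Ty^k<0$ for all $i\ne k$. Then the system $\sum_k\lambda_ky^k=0$, $\sum_k\lambda_k=1$ has a unique solution, and all its components are positive.*

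**Proof:** We claim that if $\sum_k\lambda_ky^k=0$ and one $\lambda_k$ is positive, then all are. Otherwise the sets $I=\{k:\lambda_k>0\}$ and $J=\{k:\lambda_k\le0\}$ are both nonempty. Put

$$w=\sum_{i\in I}v^i=-\sum_{i\in J}v^i .$$

The first expression gives $w^Ty^k<0$ for $k\in J$, and the second gives $w^Ty^k>0$ for $k\in I$. Thus $0=\sum_k\lambda_k\,w^Ty^k>0$, a contradiction.

By the claim, $\sum_k\lambda_ky^k=0$ and $\sum_k\lambda_k=0$ together force $\lambda=0$, so the square system is nonsingular. Its solution has sum $1$, so one component is positive, and hence all are. ∎

The matrix with entries $(v^i)^Ty^k$ has zero column sums and is negative off the diagonal. The rank and the positive null vector of such matrices are classical subjects, going back to Minkowski and Markov (see [4], [9]). Splitting a relation by sign is the familiar way to treat vectors with pairwise obtuse angles [5, §10.1].

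**Proof of the Bracketing Theorem:** A run performs iteration $t$ only if $\|e^t\|\ge\rho$, which by Fact 1 requires $t<4/\rho^2$. There are $m+1$ runs, so $T<4(m+1)/\rho^2$. This is (2).

For $i\ne k$, equations (1), the stopping rule and the Cauchy–Schwarz inequality give

$$(\hat b^i)^T\bar b^k=(\hat b^i)^T\hat b^k+(\hat b^i)^T(\bar b^k-\hat b^k)<-m\rho^2+m\rho\cdot\rho=0.\tag{5}$$

By Fact 2 with $v^i=\hat b^i$ and $y^k=\bar b^k$, system (3) has a unique solution $\lambda$, and $\lambda>0$. Therefore $\bar x\ge0$, $\sum_j\bar x_j=1$ and $\sum_jP_j\bar x_j=\sum_i\lambda_i\bar b^i=0$. ∎

The proof is now complete. The rest of this note relates it to [1].

**Comment:** Dantzig describes $b^{t+1}$ as the foot of the perpendicular from $\hat b$ to the line through $b^t$ and $P_s$. This is the point used above. Indeed, with $e=e^t$, the foot corresponds to

$$\gamma=\frac{\|e\|^2-e^Tp}{(\|e\|^2-e^Tp)+(\|p\|^2-e^Tp)},$$

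which lies in $[0,1]$ because $e^Tp\le0$. We have followed his geometric description of the step, since his displayed formulas for it contain misprints.

As the step is unchanged, so is its cost. Let $\delta$ be the density of nonzero coefficients, and compute the norms in (4) once per run. An iteration then takes $\delta mn$ multiplications and additions for the products $(e^t)^TP_j$, and $O(m+n)$ further operations. Dantzig tallies the work as $m(n+3)\delta$, or about $mn\delta$; we do not itemize the additional operations.

Bound (2) also holds if the starting point of each run is counted as an iteration. We have $\|P_j-\hat b\|\le1+m\rho\le2-\rho$, so the same induction gives $\|e^t\|^2\le(2-\rho)^2/t$. A run then has at most $(2/\rho-1)^2+1<4/\rho^2$ iterates.

**The Separating Hyperplanes Theorem:** Inequality (5) is half of a separation property that Dantzig verifies in coordinates. He goes on to prove a theorem about arbitrary separating hyperplanes, and this is where he needs pivoting. The saving above comes from using the fact that his particular normals $\hat b^i$ sum to zero. No generality is lost, because his theorem follows by applying Fact 2 twice. We state it with the sign conditions used in his proof.

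*Let $a^i,y^i,z^i\in R^m$ for $i=1,\dots,m+1$. Suppose that the origin lies in the convex hull of the $y^k$, and that $(a^i)^Ty^k<0$ and $(a^i)^Tz^k<0$ for all $i\ne k$. Then the $z^k$ are the vertices of an $m$-dimensional simplex with the origin in its interior.*

**Proof:** Write $\sum_k\mu_ky^k=0$ with $\mu\ge0$ and $\sum_k\mu_k=1$. If some $\mu_i$ were zero, multiplying by $a^i$ would give $0<0$. Hence $\mu>0$. Fact 2, applied to the families $(\mu_ky^k)$ and $(a^i)$, yields $\nu>0$ with $\sum_i\nu_ia^i=0$. Applied next to $(\nu_ia^i)$ and $(z^k)$, it shows that the $z^k$ are affinely independent and that the barycentric coordinates of the origin are positive. ∎

**A closing remark:** One could also reach (3) through convex geometry. That route computes the inradius of the target simplex, uses the supporting hyperplane theorem to place the origin in the interior of the hull of the $\bar b^i$, and then translates this into nonsingularity and positivity. Fact 2 gives both conclusions directly. The only outside results used in the whole proof are the Cauchy–Schwarz inequality and the invertibility of a square matrix with zero kernel. As in [1], bound (2) is polynomial in $m$ and $1/r$, and need not be polynomial in the length of the input.
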